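# A simple scaling algorithm for the minimum cost network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldfarb and Jin showed that the minimum cost network flow problem, with real costs and with integral supplies and finite capacities, can be solved on the given network in $O(m(m+n\log n)\log(2+B/(m+n)))$ time. Here $n$ and $m$ are the numbers of nodes and arcs, and $B$ is the total excess after the arcs of negative cost have been saturated. Uncapacitated arcs are allowed and are taken, as usual, to have nonnegative costs. We give a short proof of this result. Each augmentation sends $\Delta$ units along a shortest residual path without regard to the capacities, and any overflow is cut off at the end of the scaling phase. No arc excesses, restricted residual graphs or network transformations are needed. We also obtain a short analysis of Goldfarb and Jin's own algorithm, with a small correction to its dual update.

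*Keywords:* Minimum cost network flow problem; Excess scaling; Successive shortest paths

## 1. Introduction

This paper gives a simple proof of a complexity bound for the *minimum cost network flow* problem. The data are a directed graph $G=(V,E)$ with $n$ nodes and $m$ arcs, a real cost $c(a)$ and a capacity $u(a)\in\{0,1,2,\dots\}\cup\{\infty\}$ for each arc $a$, and integral supplies $b(v)$ that sum to zero. We assume that no node is isolated, so that $n\le 2m$. The problem is the linear program

$$
\begin{aligned}
\text{Minimize}\quad & \sum_{a\in E}c(a)x(a)\\
\text{subject to}\quad & \sum_{a\in E\text{ leaving }v}x(a)-\sum_{a\in E\text{ entering }v}x(a)=b(v), && \forall v\in V,\\
& 0\le x(a)\le u(a), && \forall a\in E.
\end{aligned}
$$

Scaling algorithms for this problem go back to Edmonds and Karp [4]. They send flow along shortest paths in multiples of a scaling factor $\Delta$. The main complication in their analysis comes from arcs whose residual capacity is positive but smaller than $\Delta$. There are four familiar ways to deal with such arcs.

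- Bit scaling [4,11] avoids them by solving a sequence of rounded problems. In its shortest form (e.g., see [8]) it treats circulations with finite capacities, and its bound depends on the largest capacity. Supplies, infinite capacities and a bound in terms of the initial excess require further arguments.
- The textbook capacity-scaling algorithm [2, Section 10.2] hides them. It thereby loses the optimality conditions on these arcs and must repair them in later phases. Its analysis also assumes uncapacitated paths between all pairs of nodes, which are provided by artificial arcs.
- Orlin's excess-scaling algorithm [10] eliminates them by first reducing the problem to an uncapacitated one on a larger network. See [1] for a recent formal treatment of this approach.
- Goldfarb and Jin [7] keep the given network and store flow that does not fit as *arc excess* at the two ends of each arc. They control these quantities by an induction with several cases.

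Theorem 1 of [7] bounds the running time of the last algorithm by $O(m(m+n\log n)L)$, where

$$L=\log_2\Bigl(2+\frac{B}{m+n}\Bigr)$$

and $B$ is the initial total excess. (The added 2 makes explicit the convention that the logarithm is at least 1.) Better bounds are known by more elaborate methods, including a strongly polynomial one [10] and, for polynomially bounded integral data, an almost linear one [3]. Our concern is only with the simplicity of the proof.

Our observation is that the small arcs need no attention during a phase. We send $\Delta$ units through them anyway. An arc that overflows drops out of the residual graph, so its overflow stays below $\Delta$. Cutting the overflow off creates no residual arc, so it preserves the optimality conditions. These two facts replace all of the devices listed above. The resulting algorithm has the same bound and the other features emphasized in [7]: it uses the given data and network, chooses $\Delta$ from the current excess, augments in every completed phase, and detects infeasibility. The proof is complete at the end of Section 3. In Section 4 we show that the argument also covers the algorithm of [7] itself.

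Several ingredients are borrowed. The use of dual variables with successive shortest paths is due to Edmonds and Karp [4] and Tomizawa [13]. The choice of $\Delta$ (apart from its rounding), the choice of the endpoints of a path, and the count of augmentations follow [7]. Relaxing capacities is also an old idea. Lawler [9, Chapter 4] rounds capacities up in his scaled out-of-kilter method, and one of our phases can be viewed as working with residual capacities rounded up to multiples of $\Delta$. Capacities relaxed by a scaling parameter appear in cut canceling [12] and in submodular flow algorithms [5]. What we add is the use of overflow and truncation in place of arc excess, and the resulting proof.

## 2. Preliminaries

As in [7], we make the following assumption.

**Assumption 1.** If $u(a)=\infty$, then $c(a)\ge 0$.

This is no real restriction. In $O(mn)$ time, the Bellman–Ford algorithm (e.g., see [2]) finds either a negative cycle of uncapacitated arcs, or node labels $\pi$ with $c(a)+\pi(v)-\pi(w)\ge0$ for every uncapacitated arc $a=(v,w)$. In the first case there is no optimal solution. In the second we replace every cost by $c(a)+\pi(v)-\pi(w)$, which changes the objective by a constant.

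Give each arc $a=(v,w)\in E$ a reverse arc $\bar a=(w,v)$ with $c(\bar a)=-c(a)$ and $u(\bar a)=0$. The reverse of $\bar a$ is $a$. Let $A$ be the set of all $2m$ arcs. By a *flow* we mean any function $f:A\to\mathbb R$ with $f(\bar a)=-f(a)$; whenever we change $f(a)$, we change $f(\bar a)$ accordingly. A flow may violate the capacities. If $f\le u$, it is a *pseudoflow*.

The *imbalance* of a node $v$ and the *total excess* are

$$e_f(v)=b(v)-\sum_{a\in A\text{ leaving }v}f(a),\qquad X_f=\sum_{v\in V}\max\{e_f(v),0\}.$$

The imbalances sum to zero, so the feasible solutions are exactly the pseudoflows with $X_f=0$.

Let $f_0$ be the pseudoflow that saturates the arcs of $E$ with negative cost and is zero on the rest of $E$. We define $B=X_{f_0}$. Thus $B$ is at most the sum of the positive supplies and the finite capacities. If no arc of $E$ has negative cost, $B$ is just the sum of the positive supplies.

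For any flow $f$, an arc $a\in A$ is *residual* if $f(a)<u(a)$. The residual arcs form the graph $G_f$, and $V_f(k)$ denotes the set of nodes reachable from $k$ in $G_f$. Given $p:V\to\mathbb R$, the *reduced cost* of $a=(v,w)$ is $c_p(a)=c(a)+p(v)-p(w)$. The *optimality conditions* are

$$c_p(a)\ge0\quad\text{for every residual arc }a. \tag{1}$$

They hold for $f=f_0$ and $p=0$. We use the two standard stopping criteria.

*Optimality.* A feasible flow $f$ that satisfies (1) is optimal. Indeed, for any feasible $x$, the terms involving $p$ cancel by flow conservation, and

$$\sum_{a\in E}c(a)\bigl(x(a)-f(a)\bigr)=\sum_{a\in A:\ x(a)>f(a)}c_p(a)\bigl(x(a)-f(a)\bigr)\ge0,$$

because every arc in the second sum is residual.

*Infeasibility.* Let $f$ be any flow. If $e_f(k)>0$ and no node of $S=V_f(k)$ has negative imbalance, then the problem is infeasible. Indeed, every arc leaving $S$ has $f(a)\ge u(a)$, so a feasible $x$ would give

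$$0<\sum_{v\in S}e_f(v)=\sum_{a\in A\text{ leaving }S}\bigl(x(a)-f(a)\bigr)\le0 .$$

Finally, we use the fact that shortest paths from one node, with nonnegative real arc lengths, can be computed in $O(m+n\log n)$ time [6]. Arithmetic operations are counted at unit cost.

## 3. The algorithm

Suppose that $f$ and $p$ satisfy (1). A *search from $k$* computes shortest paths from $k$ in $G_f$, with lengths $c_p$, and replaces $p$ by $p+d$. Here $d(v)$ is the distance from $k$ to $v$ if $v\in V_f(k)$, and is the largest of these distances otherwise. To *truncate* $f$ is to set $f(a)\leftarrow u(a)$ on every arc with $f(a)>u(a)$. Since $u\ge0$, at most one of $a$ and $\bar a$ is truncated, and the result is a pseudoflow.

**Lemma 1.** *Conditions (1) are preserved by* (i) *a search followed by any change of the flow on one of the shortest paths found, and* (ii) *truncation.*

**Proof.** (i) Every residual arc $a=(v,w)$ satisfies $d(w)\le d(v)+c_p(a)$. If $v\in V_f(k)$, this is the triangle inequality. Otherwise it holds because $d(v)$ is the largest label. Hence $c_{p+d}(a)\ge0$. The arcs of a shortest path and their reverses have $c_{p+d}=0$, and no other arc can become residual.

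(ii) No arc becomes residual. A truncated arc $a$ ends saturated, and $\bar a$ was already residual because $f(\bar a)<0\le u(\bar a)$. □

```
Algorithm
begin
    set f ← f₀ and p ← 0;
    while X_f > 0 do begin {Δ-scaling phase}
        set Δ ← ⌈X_f / (2(m+n))⌉;
        while some node k has e_f(k) ≥ Δ do begin
            search from k;
            choose t ∈ V_f(k) with e_f(t) < 0;
            if there is no such t then STOP (infeasible);
            add Δ to f(a) for every arc a on the shortest path from k to t;
        end;
        truncate f;
    end;
end.
```

The flow is integral throughout, and it is a pseudoflow at the start of each phase.

**Lemma 2.** *Each phase performs at least one and at most $2(m+n)$ searches. Unless it detects infeasibility, it ends with*

$$X_f\le(m+n)(\Delta-1). \tag{2}$$

**Proof.** Let $X$ be the total excess at the start of the phase. Some node has imbalance at least $\lceil X/n\rceil\ge\Delta$, so there is at least one search. An augmentation lowers $e_f(k)$ by $\Delta$, leaves $e_f(t)$ below $\Delta$, and changes no other imbalance. Hence a node that starts the phase with imbalance $e$ is chosen as $k$ at most $\max\{e,0\}/\Delta$ times. This gives at most $X/\Delta\le2(m+n)$ searches.

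An augmentation increases $f(a)$ only when $f(a)<u(a)$, so no arc ever exceeds its capacity by more than $\Delta-1$. When the inner loop ends, the total excess is at most $n(\Delta-1)$. At most $m$ arcs are then truncated, and each adds at most $\Delta-1$ to the total excess. □

**Theorem 1.** *Under Assumption 1, the algorithm finds a minimum cost flow, or correctly reports infeasibility, after at most $2(m+n)L$ searches. Its running time is $O(m(m+n\log n)\log(2+B/(m+n)))$.*

**Proof.** By (2), the scaling factor that follows $\Delta$ is at most $\lceil(\Delta-1)/2\rceil\le\Delta/2$. Every scaling factor is at least 1, and the first is at most $1+B/(2(m+n))=2^{L-1}$. Hence there are at most $L$ phases. Lemma 2 now bounds the number of searches, and these dominate the running time. Conditions (1) hold throughout by Lemma 1, so the answer is correct by the criteria of Section 2. □

## 4. The arc excess algorithm

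Theorem 1 establishes the bound of [7]. We now derive it for the particular algorithm given there, in which flow plus arc excess plays the role of our overflowing flow.

That algorithm keeps a pseudoflow $f$ and an arc excess $\varepsilon(a)\ge0$ for each $a\in A$. It differs from ours in the following ways.

1. It sets $\Delta=\max\{1,\lfloor X_f/(2(2m+n))\rfloor\}$. (The arc count in [7] includes the reverse arcs.)
2. It selects $k$ and $t$ using the node excess $e(v)=e_f(v)-\sum_{a\text{ leaving }v}\varepsilon(a)$ in place of $e_f(v)$.
3. It traverses the path by *pushes*. A push on $a=(v,w)$ first moves $\Delta$ from $e(v)$ to $\varepsilon(a)$. It then raises $f(a)$ by $\delta=\min\{u(a)-f(a),\varepsilon(a)\}$, moving $\delta$ from $\varepsilon(a)$ to $\varepsilon(\bar a)$. Finally it moves $\min\{\varepsilon(\bar a),\Delta\}$ from $\varepsilon(\bar a)$ to $e(w)$. The augmentation stops if $w=t$ or $e(w)<\Delta$.
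4. It starts with $\varepsilon=0$, and it ends each phase by returning the arc excesses to the nodes instead of truncating.

One correction is needed. In [7], a search leaves $p$ unchanged outside $V_f(k)$, and this can violate (1). For example, take two uncapacitated arcs $(k,t)$ and $(v,t)$ with costs 1 and 0. The first search from $k$ then gives $(v,t)$ reduced cost $-1$. We therefore use the search of Section 3.

**Theorem 2.** *Under Assumption 1, and with searches as in Section 3, the algorithm of [7] is correct and runs in $O(m(m+n\log n)\log(2+B/(m+n)))$ time.*

**Proof.** Put $g=f+\varepsilon$. With primes denoting new values, a push on $a$ is simply

$$g'(a)=g(a)+\Delta,\qquad f'(a)=\min\{g'(a),u(a)\},\qquad g'(\bar a)=\max\{g(\bar a)-\Delta,\ f'(\bar a)\}.$$

We claim that for every arc $a$,

$$g(a)+g(\bar a)<\Delta,\qquad\text{and}\qquad g(a)<u(a)\ \text{ if $a$ is residual}. \tag{3}$$

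This is the invariant of [7, Lemma 2], which the formulas above let us verify directly. It holds at the start of a phase, when $g=f$. After a push on a residual arc $a$,

$$g'(a)+g'(\bar a)=\max\{g(a)+g(\bar a),\ 0,\ g(a)+\Delta-u(a)\}<\Delta .$$

The second part of (3) holds for $a$ by the formula for $f'(a)$. It holds for $\bar a$ by the formula for $g'(\bar a)$, since $g(\bar a)-\Delta<-g(a)\le f(\bar a)\le u(\bar a)$. This proves the claim.

All flows and excesses are integers, and $\varepsilon(a)+\varepsilon(\bar a)=g(a)+g(\bar a)$. So (2) again holds at the end of each phase. Hence a phase with $\Delta=1$ is the last, and otherwise the next scaling factor is at most $\Delta/2$. The first scaling factor is no larger than ours, so there are at most $L$ phases.

An augmentation lowers $e(k)$ by $\Delta$. The only node whose excess can rise is the last one reached, and it ends below $\Delta$. As in Lemma 2, a phase that starts with total excess $X$ therefore has at most $X/\Delta\le4(2m+n)$ searches. This gives the time bound. Correctness follows from Lemma 1(i) and the criteria of Section 2, where the infeasibility criterion applies because $e_f\ge e$. □
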